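\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\NI}{\noindent}
\newcommand{\HB}{\hfill{$\Box$}}
\newcommand{\III}{\vspace{3 mm}}

\title{The complexity of raising the H-index\\ by a prescribed amount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Keijzer and Apt showed that, when the citation counts of merged articles add up, one can decide in polynomial time whether merging can raise the H-index by one. In the same model we treat an arbitrary gain $d$. For $n$ articles and a target H-index $k$, our algorithm takes time $(2d)^{O(d)}(n+k^{d-1}\log^{O(1)}k)$, which is polynomial for every fixed $d$. An H-index at most one below the optimum can be reached in time linear in $n$, times a factor that depends only on the optimal gain. Assuming the Exponential Time Hypothesis, the exact problem needs time $k^{\Omega(d)}$ for all regularly growing gains between a large constant and $k^{1-\varepsilon}$, where $\varepsilon>0$ is fixed.
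\end{abstract}

\section{Introduction}

A researcher has \emph{H-index} $h$ if $h$ is maximal such that $h$ of his or her articles have at least $h$ citations each. This measure, due to Hirsch~\cite{Hir05}, is widely used in evaluations, although it can be influenced by the person being evaluated. One way is self-citation~\cite{BK11}. Another is the \emph{merge} operation of Google Scholar, which turns several entries of a profile into one.

De Keijzer and Apt~\cite{KA13} studied merging in a model where a merged article receives the sum of the citation counts of its constituents. They gave a polynomial time algorithm that raises the H-index by at least one whenever this is possible. They also proved that reaching a given target is strongly $\mathsf{NP}$-complete.

The closest later work is by van Bevern, Komusiewicz, Niedermeier, Sorge and Walsh~\cite{BKNSW16}. They considered restrictions on the merges and other ways of counting citations, and noted the connection with bin covering. For the original model they gave efficient algorithms when the target H-index or the number of merges is small. Other indices were studied in~\cite{PE16}, and the undoing of merges in~\cite{BKMNSW16}.

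A manipulator, however, is interested in the \emph{gain}, the difference between the new and the old H-index. A small gain bounds neither the target nor the number of merges. For instance, if no article has more than $h$ citations, then reaching H-index $h+1$ takes at least $h+1$ merges. So the above results do not settle the complexity of gaining even two. We consider the following questions in the model of~\cite{KA13}.

\begin{itemize}
\item How fast can one decide whether a gain of $d$ is possible?
\item Does it help to settle for one less than the optimal gain?
\item How must the running time of an exact algorithm grow with $d$?
\end{itemize}

\section{Three results}

We follow the notation of~\cite{KA13}. The input is a multiset $S$ of $n\geq 1$ positive integers, the citation counts, and $\sum T$ stands for the sum of a multiset $T$. The outcome of merging is a partition $\mathcal{T}$ of $S$. Its H-index $v(\mathcal{T})$ is the largest $x$ such that at least $x$ members of $\mathcal{T}$ have sum at least $x$. Throughout, $h$ is the H-index of the partition into singletons. We call $k$ \emph{achievable} if $v(\mathcal{T})\geq k$ for some partition $\mathcal{T}$.

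\paragraph{H-index gain problem} Given $S$ and an integer $d\geq 1$, decide whether $k=h+d$ is achievable, and if so, produce a partition that achieves it.
\III

For example, $S=\{8,8,8,8,7,6,5,4,4,3,2,1\}$ has $h=6$, and the merges $\{7,1\}$, $\{6,2\}$, $\{5,3\}$, $\{4,4\}$ yield a gain of two. The improvement problem solved in~\cite{KA13} is the case $d=1$.

\begin{theorem}\label{thm:one}
The H-index gain problem can be solved within each of the time bounds
\begin{enumerate}
\item[(i)] $(2d)^{O(d)}\bigl(n+k^{d-1}\log^{O(1)}k\bigr)$,
\item[(ii)] $O(n)+(2k/d)^{O(d)}$.
\end{enumerate}
\end{theorem}

Only targets $k\leq n$ can be achievable. So the problem is solvable in polynomial time for every fixed $d$, and in nearly linear time for $d=2$. Bound (ii) is at most $O(n)+2^{O(k)}$ for all $d$.

If we give up one unit, the gain disappears from the exponent of $k$.

\begin{theorem}\label{thm:two}
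Let $h+d^*$ be the largest achievable number. Given only $S$, one can find a partition $\mathcal{T}$ with $v(\mathcal{T})\geq h+d^*-1$ in time $2^{O(d^*\log^3(d^*+2))}\cdot O(n)$.
\end{theorem}

This time is polynomial whenever $d^*=O(\log n/(\log\log n)^3)$.

Our last result shows that exact algorithms cannot do as well. It assumes the Exponential Time Hypothesis (ETH). By~\cite{IPZ01}, ETH implies that for some $\gamma>0$ the satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\gamma m})$. Call an integer function $d(k)$ \emph{regular} if it is computable in time polynomial in $\log k$ and $d(k+1)\leq 2d(k)$ for all large $k$. Examples are the positive constants, $\lceil\log k\rceil$ and $\lfloor k^{0.99}\rfloor$.

\begin{theorem}\label{thm:three}
Assume ETH. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $d_0$ with the following property. If $d(k)$ is regular and $d_0\leq d(k)\leq k^{1-\varepsilon}$ for all large $k$, then no algorithm solves in time $O(k^{\delta d})$ the instances of the H-index gain problem with $d=d(k)$ and $n\leq 2k$.
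\end{theorem}

In this range, therefore, Theorem~\ref{thm:one} is optimal under ETH up to a constant factor in the exponent. We prove no lower bound for the task of Theorem~\ref{thm:two}, and leave open whether it can be done in polynomial time for all gains.

Theorems~\ref{thm:two} and~\ref{thm:three} have predecessors in bin packing. Jansen, Kratsch, Marx and Schlotter~\cite{JKMS13} proved that packing with one extra bin is fixed-parameter tractable in the number of bins, while exact packing is $\mathsf{W}[1]$-hard even for unary input. Theorem~\ref{thm:two} is a counterpart for covering in which the parameter is the gain, not the number of parts to be formed.

Lower bounds transfer to our problem by padding. Given numbers smaller than $t$ with total $dt$, multiply them by $d$ and add $k-d$ copies of $k=dt$. The result has H-index $k-d$, and $k$ is achievable iff the numbers can be split into $d$ parts of equal sum. In this way the case of constant $d$ in Theorem~\ref{thm:three} is essentially a consequence of the recent lower bound of Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW26}. At the other end of the range, Chen, Jansen and Zhang~\cite{CJZ14} encode $m$ clauses by $O(m)$ bins of capacity $O(m^{1+\varepsilon})$, which corresponds to a bound of $2^{\Omega(d)}$. What Theorem~\ref{thm:three} adds is the tight order $2^{\Omega(d\log k)}$ over the whole range.

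\section{Proofs of the theorems}

Multisets are given as lists, and equal numbers count as different elements. Running times refer to a RAM whose words can hold an input number or a memory address. Logarithms are to base 2 unless stated otherwise.

We say that a multiset \emph{covers} a list of \emph{demands} $t_1,\ldots,t_p$ if it has disjoint submultisets $T_1,\ldots,T_p$ with $\sum T_j\geq t_j$ for all $j$. It \emph{fills $p$ bins} if it covers $p$ demands equal to $k$. Thus $k$ is achievable iff $S$ fills $k$ bins.
\III

\NI
\textbf{Proof of Theorem~\ref{thm:one}}.
If $k>n$ the answer is no. Otherwise we lower all numbers above $k$ to $k$, which changes neither $h$ nor the answer, and sort $S$ by counting in time $O(n)$. Let $X$ consist of the $h$ largest numbers and let $Z=S\setminus X$. The numbers in $X$ lie between $h$ and $k$, and those in $Z$ are at most $h$. The \emph{short demands} are the numbers $k-x$ with $x\in X$ and $x<k$. Each of them is at most $d$.

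\begin{lemma}\label{lem:separate}
Let $k\geq 3d$. Then $k$ is achievable iff $Z$ covers the short demands together with $d$ demands equal to $k$.
\end{lemma}

\NI
\emph{Proof}. The condition is clearly sufficient. Conversely, among the partitions of $S$ into exactly $k$ parts of sum at least $k$, take one in which as many parts as possible meet $X$. It suffices to show that no part has two elements of $X$.

Suppose that a part $A$ contains $x,x'\in X$. As $k>h$, some part $B$ is contained in $Z$. We can split $B$ into $B'$ and $B''$, both of sum at least $d$. Indeed, if $B$ has an element that is at least $d$, let $B'$ consist of this element; then $\sum B''\geq k-h=d$. Otherwise collect elements in $B'$ until their sum reaches $d$; then $\sum B'<2d$ and $\sum B''>k-2d\geq d$. Now $\{x\}\cup B'$ and $(A\setminus\{x\})\cup B''$ both meet $X$ and have sum at least $h+d$. Substituting them for $A$ and $B$ contradicts the choice of the partition.
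\HB
\III

We first derive bound (ii). A minimal multiset of sum at least $k$ has at most $k$ elements. So a solution needs at most $k^2$ numbers, and we may keep only the $k^2$ largest.

Let $k\geq 3d$. We go through $Z$ and record the reachable \emph{states}. A state consists of two multisets: the amounts still missing from the short demands, and those still missing from the $d$ other demands. The next number is subtracted from any one of these amounts, a negative result being replaced by zero. By Lemma~\ref{lem:separate}, $k$ is achievable iff the all-zero state is reached, and predecessor pointers then give a partition. The first multiset has a fixed number, at most $h$, of elements from $\{0,\ldots,d\}$, and the second has $d$ elements from $\{0,\ldots,k\}$. So the number of states is at most
\[
\binom{k}{d}\binom{k+d}{d}\leq\Bigl(\frac{ek}{d}\Bigr)^d\Bigl(\frac{2ek}{d}\Bigr)^d=(2k/d)^{O(d)}.
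\]
If $k<3d$, we apply the same procedure to $S$ and $k$ demands equal to $k$, with at most $\binom{2k}{k}\leq 2^{6d}$ states. In both cases the time per state is polynomial in $k$. Since $k\leq(2k/d)^d$, this proves (ii), and also (i) for $k<3d$.

To prove (i) for $k\geq 3d$ we eliminate the short demands. Put $a=2d$ and $R=9d^4$. Call a number \emph{small} if it is at most $a$, and \emph{large} otherwise. Write $m_i(Y)$ for the multiplicity of $i$ in a multiset $Y$. The \emph{profile} of $Y$ is the vector $(\min\{m_i(Y),R\})_{1\leq i\leq a}$.

\begin{lemma}\label{lem:profile}
Suppose that $Y$ and $Y'$ have the same large numbers and the same profile, and that $\sum Y'\geq\sum Y$. If $Y$ fills $d$ bins, then so does $Y'$.
\end{lemma}

\NI
\emph{Proof}. Call a small value \emph{abundant} if its entry in the profile is $R$. Apart from the abundant numbers, $Y$ and $Y'$ coincide. So we may assume that there is an abundant value $g$.

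Partition $Y$ into $d$ parts of sum at least $k$, and let $t_j$ be the sum of the abundant numbers in part $j$. Number the parts so that $t_d$ is largest. Then $t_d\geq R/d=9d^3$. The multiset $A$ of abundant numbers of $Y'$ satisfies $\sum A\geq t_1+\cdots+t_d$. It suffices to show that $A$ covers $t_1,\ldots,t_d$.

Among any $g$ integers, some nonempty selection has a sum divisible by $g$. Hence every multiset of small numbers splits into a \emph{remainder} of fewer than $g$ elements and \emph{blocks}, whose sums are positive multiples of $g$ not exceeding $ga$. For $j<d$ let $E_j$ be such a remainder for the abundant numbers in part $j$. Then $t_j-\sum E_j$ is a nonnegative multiple of $g$.

Since $R\geq 2da$, we can set aside from $A$ disjoint copies of $E_1,\ldots,E_{d-1}$ and a further $(d-1)a$ copies of $g$. Split the rest of $A$ into blocks and a remainder. At most $2da$ elements of $A$ lie outside the blocks, so their sum is at most $2da^2=8d^3<t_d$.

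We now meet $t_1,\ldots,t_{d-1}$ exactly, one after the other. For $t_j$, start with the copy of $E_j$, add blocks as long as at least $ga$ is missing, and finish with fewer than $a$ of the reserved copies of $g$. At every moment the unused numbers sum to at least $t_d$. Therefore the blocks never run out, and the numbers left at the end cover $t_d$.
\HB
\III

We use the following result of Jansen and Rohwedder~\cite{JR23}. Suppose that $A$ is an integer matrix with $m$ rows, $N$ columns and entries of absolute value at most $\Delta$. Then a linear objective can be optimized over $\{z\in\mathbb{Z}_{\geq0}^N\mid Az=b\}$, or this set found to be empty, in time $O(\sqrt{m}\Delta)^{2m}\log(2+\Delta+\|b\|_\infty)+O(Nm)$.

\begin{lemma}\label{lem:list}
Let $k\geq 3d$. In time $(2d)^{O(d)}n$ one can list $(2d)^{O(d)}$ submultisets $Y$ of $Z$, each with a cover of the short demands by $Z\setminus Y$, such that $k$ is achievable iff some listed $Y$ fills $d$ bins.
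\end{lemma}

\NI
\emph{Proof}. A \emph{pattern} for a demand $\rho\in\{1,\ldots,d\}$ is either a multiset of at most $d$ small numbers with sum at least $\rho$, or the symbol $*$, which stands for one large number. There are at most $1+\binom{3d}{d}$ patterns. An \emph{allocation} assigns a pattern to each short demand, such that $Z$ has enough copies of each small value and enough large numbers to supply all these patterns. If $*$ occurs $t$ times, we use the $t$ smallest large numbers. The unused elements of $Z$ form the \emph{rest} of the allocation.

For each $c\in\{0,\ldots,R\}^a$ we look for an allocation whose rest has profile $c$. Among these we minimize $t$, and subject to that the sum of the small numbers used. If such an allocation exists, we list its rest.

This task is an integer program, with a variable $z_{\rho,P}$ that counts the demands $\rho$ with pattern $P$. It has the following $3d+1$ equations.
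\begin{itemize}
\item For each $\rho$, the sum $\sum_P z_{\rho,P}$ is the number of short demands equal to $\rho$.
\item For each small $i$, we have $\sum_{\rho,\,P\neq *}m_i(P)z_{\rho,P}=m_i(Z)-c_i$, with a slack variable added on the left if $c_i=R$.
\item The sum of $\sum_\rho z_{\rho,*}$ and a slack variable is the number of large numbers in $Z$.
\end{itemize}
We minimize the total cost, where $*$ costs $1+\sum Z$ and any other pattern $P$ costs $\sum P$. There are $2^{O(d)}$ variables and the matrix entries are at most $d$. As there are $(R+1)^a=(2d)^{O(d)}$ programs, the time bound follows from~\cite{JR23}.

If a listed $Y$ fills $d$ bins, then $k$ is achievable. Conversely, let $k$ be achievable. By Lemma~\ref{lem:separate} we can partition $Z$ into \emph{short parts}, one covering each short demand, and $d$ \emph{long parts} of sum at least $k$. Choose this partition so that the number $t$ of large numbers in short parts is minimal, and subject to that the total of the short parts is minimal.

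No short part has a superfluous element, since that could be moved to a long part. So each short part is one large number or consists of at most $d$ small numbers. Also, the large numbers in short parts are the $t$ smallest ones, since otherwise a swap with a long part would lower the total. Thus the short parts form an allocation whose rest $Y$ fills $d$ bins. Let $Y'$ be the multiset listed for the profile of $Y$. We distinguish two cases.

\begin{enumerate}
\item $t=0$. Then the allocation behind $Y'$ uses no large number either, and $\sum Y'\geq\sum Y$. By Lemma~\ref{lem:profile}, $Y'$ fills $d$ bins.

\item $t>0$. Then the small numbers in each long part sum to less than $d$. Otherwise some of them would have a sum between $d$ and $2d$: take a single one that is at least $d$ if there is one, and else collect them until the sum reaches $d$. Exchanging these for the large number of a short part would keep all demands covered and decrease $t$.

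So $Y$ has fewer than $d^2$ small numbers, and its profile determines them. Hence $Y'$ has the same small numbers. The allocation behind $Y'$ uses at most $t$ large numbers, so $Y'\supseteq Y$, and $Y'$ fills $d$ bins. \HB
\end{enumerate}

It remains to test whether a listed $Y$ fills $d$ bins. This is trivial for $d=1$, so let $d\geq2$. If $\sum Y\geq 2dk$, then filling the bins one at a time succeeds, because each takes a sum below $2k$. Otherwise we use the standard convolution method for subset sums (see, e.g.,~\cite{KX19}) in $d-1$ variables. The answer is yes iff
\[
\prod_{y\in Y}\bigl(1+\xi_1^y+\cdots+\xi_{d-1}^y\bigr)
\]
contains a monomial $\xi_1^{e_1}\cdots\xi_{d-1}^{e_{d-1}}$ with all $e_j\geq k$ and $\sum Y-(e_1+\cdots+e_{d-1})\geq k$.

We multiply the factors along a balanced binary tree, resetting all nonzero coefficients to 1 after each multiplication. At a node whose numbers sum to $\sigma$, the polynomial fits in an array of size $(\sigma+1)^{d-1}\leq(2\sigma)^{d-1}$. The fast Fourier transform computes it in time linear in this size, up to logarithmic factors. On each of the $O(\log(dk))$ levels the sizes add up to at most $(4dk)^{d-1}$. To recover the bins we descend the tree, splitting the chosen monomial at each node by one scan of an array. The time per listed $Y$ is $O(n)+(2d)^{O(d)}k^{d-1}\log^{O(1)}k$, which proves (i).
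\HB
\III

\NI
\textbf{Proof of Theorem~\ref{thm:two}}.
We replace the last test by an approximate one. It rounds numbers in groups of geometrically growing size, an idea of Karmarkar and Karp~\cite{KK82} that was also used in~\cite{JKMS13}. For covering, such rounding needs spare numbers at every scale. We show that giving up a single bin frees enough of them at all scales at once.

\begin{lemma}\label{lem:oneless}
Let $d\geq 2$. Given a sorted multiset $Y$, one can in time $O(|Y|)+2^{O(d\log^3d)}$ either fill $d-1$ bins or correctly report that $Y$ does not fill $d$ bins.
\end{lemma}

\NI
\emph{Proof}. Put $L=\lceil\log(d+1)\rceil$ and $N=dL(2^L-1)$. Write $Y$ as $y_1\geq y_2\geq\cdots$, appending zeros so that there are at least $N$ positions. For a set $F$ of positions put $y(F)=\sum_{i\in F}y_i$, and let $\sigma=\sum_{i>N}y_i$.

Cut the positions $1,\ldots,N$ into consecutive classes $C_1,\ldots,C_L$ with $|C_j|=dL2^{j-1}$. Cut $C_1$ into \emph{groups} of one position, and each other $C_j$ into $2dL$ groups of $2^{j-2}$ consecutive positions. Let $\bar y_i$ be the smallest number in the group of position $i$. A \emph{draft} is a family of disjoint sets $P_1,\ldots,P_{d-1}\subseteq\{1,\ldots,N-d\}$. Its \emph{deficit} is the sum of the numbers
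\[
\delta_b=\max\Bigl\{0,\ k-\sum_{i\in P_b}\bar y_i\Bigr\},\qquad b=1,\ldots,d-1.
\]
The lemma follows from three properties.

\begin{enumerate}
\item If $Y$ fills $d$ bins, then some draft has deficit at most $\sigma$.

Partition the positions into $d$ bins of sum at least $k$. For every $j$, some bin contains a set $G_j$ of $L2^{j-1}$ positions from $C_j$. Let $F_j$ consist of the last $2^{j-1}$ positions of $G_j$, and choose $j^*$ so that $y(F_{j^*})$ is maximal. Split $G_{j^*}\setminus F_{j^*}$ into $L-1$ sets of cardinality $|F_{j^*}|$. Each of them has sum at least $y(F_{j^*})$, and hence at least $y(F_j)$ for every $j$. Give up the bin that contains $G_{j^*}$, and replace each $F_j$ that lies in another bin by a different one of these $L-1$ sets. We obtain $d-1$ bins of sum at least $k$ that avoid all of $F_1,\ldots,F_L$.

Let $u_1<\cdots<u_p$ be the positions up to $N$ that these bins use. Then $p\leq N-(2^L-1)\leq N-d$. We claim that $\bar y_i\geq y_{u_i}$ for all $i\leq p$. If $u_i\in C_1$, this holds because $i\leq u_i$ and $\bar y_i=y_i$. If $u_i\in C_j$ with $j\geq2$, then the unused set $F_{j-1}$ precedes $u_i$, so $i\leq u_i-2^{j-2}$. The group of $i$ has at most $2^{j-2}$ positions and therefore ends before $u_i$. This proves the claim.

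Now replace every $u_i$ by $i$ and drop the positions beyond $N$. In the resulting draft, $\delta_b$ is at most the sum dropped from bin $b$.

\item A draft with deficit at most $\sigma$ yields $d-1$ filled bins.

For $b=1,\ldots,d-1$, add to $P_b$ unused positions beyond $N$, in order, as long as the added sum stays at most $\delta_b$. If these positions run out, then a total of $\sigma\geq\sum_b\delta_b$ has been handed out, so every $P_b$ has received exactly $\delta_b$. Otherwise each $P_b$ falls short of $k$ by less than $y_N$. In both cases, adding position $N-d+b$ to $P_b$ brings its sum to at least $k$.

\item A draft of minimal deficit can be found in time $2^{O(d\log^3d)}$.

All that matters about a set $P_b$ is how many positions it takes from each group. There are at most $2dL^2$ groups, each with at most $d$ positions. So there are at most $M=(d+1)^{2dL^2}$ such count vectors. For each $b$ and each count vector that fits in $\{1,\ldots,N-d\}$, we compute the least value of $\delta_1+\cdots+\delta_b$ attainable with these total counts, by trying all count vectors for $P_b$. This takes time $d^{O(1)}M^2$. \HB
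\end{enumerate}

The algorithm works in rounds $d=2,3,\ldots$, each starting from the original $S$. Round $d$, with $k=h+d$, either returns a partition of H-index at least $k-1$ or correctly reports that $k$ is not achievable. If $k>n$ or $k<3d$, it uses the exact algorithm of Theorem~\ref{thm:one}(ii). Otherwise it prepares $S$ as before and applies Lemma~\ref{lem:oneless} to every $Y$ listed by Lemma~\ref{lem:list}. If $d-1$ bins get filled for some $Y$, then together with $X$ and the cover of the short demands we have $h+d-1$ parts of sum at least $k$. If not, $k$ is not achievable.

We stop at the first negative report, say in round $d'$. We output the partition from round $d'-1$, or the singletons if $d'=2$. Its H-index is at least $h+d'-2$, while $d^*\leq d'-1$. Moreover $d'\leq d^*+2$, since round $d^*+2$ cannot return a partition. Round $d$ takes time $2^{O(d\log^3d)}n$, and the theorem follows.
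\HB
\III

\NI
\textbf{Proof of Theorem~\ref{thm:three}}.
We encode $\Omega(d\log k)$ clauses in $d$ bins. From~\cite{BDW26} we take the ideas of passing a bit between two bins by a pair of items, and of reusing digit positions by a greedy colouring. The items also need labels that confine them to their two bins. When $d$ is close to $k$, a number below $k$ has no room for the names of two bins. We therefore let only bins with almost equal names communicate, and move information one digit of the name at a time, in the spirit of~\cite{CJZ14}. The routing is that of the classical Bene\v{s} network~\cite{Ben65}; we include its short proof. Write $[q]=\{1,\ldots,q\}$.

\begin{lemma}\label{lem:route}
Consider a list of requests, each with an origin and a destination in $[q]^r$. Suppose that every point is the origin of at most $\ell$ requests and the destination of at most $\ell$ requests. Then one can find in polynomial time, for each request, a sequence $x^0,\ldots,x^{2r-1}$ from its origin to its destination, such that consecutive points differ in at most one coordinate and, for each $j$, every point is the $x^j$ of at most $\ell$ requests.
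\end{lemma}

\NI
\emph{Proof}. For $r=1$ one step suffices. For $r>1$, delete the last coordinate and view the requests as the edges of a bipartite multigraph between two copies of $[q]^{r-1}$. Its degrees are at most $\ell q$. By K\H{o}nig's edge colouring theorem it can be split, in polynomial time, into $\ell q$ matchings, and so into $q$ subgraphs with degrees at most $\ell$. A request in subgraph $c$ first changes its last coordinate to $c$. It then makes $2r-3$ steps in the other coordinates, given by induction for subgraph $c$. Finally it changes its last coordinate to that of its destination.
\HB

\begin{lemma}\label{lem:reduce}
For every $\varepsilon\in(0,1)$ there are constants $c>0$, $d_1$ and $k_1$ with the following property. Given integers $k\geq k_1$ and $d_1\leq d\leq k^{1-\varepsilon}$, and a 3-CNF formula with at most $cd\log k$ clauses, one can construct in time polynomial in $k$ a multiset $S$ of at most $2k$ numbers from $[k]$ with H-index $k-d$, such that $k$ is achievable iff the formula is satisfiable.
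\end{lemma}

\NI
\emph{Proof}. We may assume that $\varepsilon$ is rational and that every clause has exactly three literals, repetitions being allowed. Constants may depend on $\varepsilon$, and $k$ is taken to be large. Put
\[
r=\lceil 10/\varepsilon\rceil,\qquad d_1=2r+2,\qquad q=\lfloor(d/d_1)^{1/r}\rfloor,
\]
\[
b=\Bigl\lfloor\frac{\varepsilon\log_6k}{24(12r+5)}\Bigr\rfloor,\qquad B=(12r+5)b,\qquad D=6B.
\]
Then $6^D\leq k^{\varepsilon/4}$ and $2^{-r}d/d_1\leq q^r\leq d/d_1$. We choose $c$ so small that $cd\log k\leq bq^r$.

\paragraph{Equations} A \emph{node} is a pair $(x,i)$ with $x\in[q]^r$ and $0\leq i\leq r$. For $i\geq1$, the nodes $(x,0)$ and $(x',i)$ are \emph{adjacent} if $x$ and $x'$ agree outside coordinate $i$. We build a system of equations in 0/1 unknowns, each of which is housed at a node.

Distribute the clauses over the nodes $(x,0)$, at most $b$ to a node. A clause gets five unknowns at its node: the truth values of its three literals, and two slack unknowns. Its equation says that these five sum to 3.

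For each variable of the formula, list its occurrences and make a request from the point of each occurrence to the point of the next. Apply Lemma~\ref{lem:route} with $\ell=3b$. Each request yields a walk of $4r-2$ steps between adjacent nodes,
\[
(x^0,0),\ (x^1,i_1),\ (x^1,0),\ \ldots,\ (x^{2r-1},i_{2r-1}),\ (x^{2r-1},0),
\]
where $x^{j-1}$ and $x^j$ agree outside coordinate $i_j$. If the two occurrences have opposite signs, repeat the last node once. The first and last entries of the walk carry the unknowns of the two occurrences. Every other entry gets a new unknown, housed at its node. For the unknowns $y,y'$ of consecutive entries we impose $y+y'=1$. By parity, these equations make the truth values of the literals consistent. So the system is solvable iff the formula is satisfiable.

We identify an equation with its set $E$ of unknowns, and write $\rho_E$ for its right-hand side. It \emph{meets} the nodes that house its unknowns. It is \emph{local} if it meets one node, and otherwise it is a \emph{link} $y+y'=1$ between two adjacent nodes. A walk has at most $4r$ entries, so a node houses at most $4r\cdot3b+5b=B$ unknowns. Each unknown is in at most three equations, so at most $3B$ equations meet any node. Hence we can greedily assign colours $\chi(E)\in\{0,\ldots,D-1\}$ such that equations meeting a common node have different colours.

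\paragraph{Bins and items} For each node $u=(x,i)$ and $s\in\{0,1\}$ there is a bin $(u,s)$, with \emph{position} $x$ and \emph{type} $(i,s)$. There are $d_1q^r\leq d$ bins. They are the vertices of a multigraph with the following edges.
\begin{itemize}
\item An unknown $y$ housed at $u$ gives an edge between $(u,0)$ and $(u,1)$, with \emph{payload} $\sum_{E\ni y}6^{\chi(E)}$.
\item A link $E$ between $u$ and $u'$ gives, for each $s$, an edge between $(u,s)$ and $(u',s)$, with payload $6^{\chi(E)}$.
\end{itemize}
All degrees are at most $4B\leq D$. We discard the bins of degree zero, whose nodes meet no equation, and let $d'$ be the number of remaining bins. Each edge has two \emph{items}: a \emph{marked} one, which carries its payload, and a \emph{blank} one, with payload zero. The target payloads of the bins are
\[
\pi(u,0)=\sum_{E\text{ meets }u}\rho_E\,6^{\chi(E)},\qquad
\pi(u,1)=\sum_{E\text{ meets }u}(|E|-\rho_E)\,6^{\chi(E)}.
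\]
All payloads and targets are below $6^D$.

For an edge $e$ from a link between $(x,0)$ and $(x',i)$, put $x(e)=x$ and $x'(e)=x'$. For an edge from an unknown, let both $x(e)$ and $x'(e)$ be the common position of its ends. The \emph{label} of $e$, and of both its items, is the vector of the following nonnegative integers:
\begin{itemize}
\item for each of the $d_1$ types, 0 if $e$ has an end of this type and 1 otherwise;
\item the $r$ coordinates of $x(e)$, each at most $q$;
\item the \emph{shift} $q+\sum_{j=1}^r(x'_j(e)-x_j(e))$, which is at most $2q$;
\item the squared Euclidean norms $\|x(e)\|^2$ and $\|x'(e)\|^2$, each at most $rq^2$.
\end{itemize}
Let $\lambda(\beta)$ be the sum of the labels of the edges incident with a bin $\beta$. A distribution of all items over the bins is \emph{valid} if every bin $\beta$ gets $\deg\beta$ items, with label sum $\lambda(\beta)$ and payload sum $\pi(\beta)$. The following properties hold.

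\begin{enumerate}
\item If the system is solvable, then there is a valid distribution.

For an unknown $y$ housed at $u$, give its marked item to $(u,0)$ if $y=1$ and to $(u,1)$ otherwise. This supplies the required terms of $\pi$ for all local equations. For a link $y+y'=1$ between $u$ and $u'$, and each $s$, exactly one of $(u,s)$ and $(u',s)$ has received the marked item of $y$ or $y'$. Give the marked item of the link edge to the other one. Now all target payloads are met. Give each blank item to the end of its edge that did not get the marked one. Then each bin has one item of each incident edge.

\item In a valid distribution, every item lies at an end of its edge.

We use the convexity of the squared norm, as in Behrend's construction~\cite{Beh46}. Let $\beta$ have position $p$ and type $(i,s)$. The entry of $\lambda(\beta)$ for this type is zero. So every item in $\beta$ comes from an edge $e$ with an end of type $(i,s)$. This end is unique; let $p(e)$ be its position. If $i=0$, then $p(e)=x(e)$. If $i\geq1$, then $p(e)=x'(e)$, which is obtained from $x(e)$ by adding the shift minus $q$ to coordinate $i$. Hence, on the edges with an end of type $(i,s)$,
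\[
\|p(e)-p\|^2=\|p(e)\|^2-2\langle p(e),p\rangle+\|p\|^2
\]
is one fixed affine function of the label. The items in $\beta$ and the edges incident with $\beta$ agree in number and in label sum. So this function has the same sum over both, namely zero. Thus $p(e)=p$ for every item in $\beta$.

\item If there is a valid distribution, then the system is solvable.

For $y$ housed at $u$, set $y=1$ iff its marked item lies in $(u,0)$. By Property 2 and the choice of the colours, each base 6 digit of the payload of $(u,0)$ receives contributions from at most one equation, and these total at most five. So there are no carries, and all local equations hold. For a link $y+y'=1$ between $u$ and $u'$, consider the marked item of its edge with $s=0$. Let $z=1$ if this item lies in $(u,0)$, and $z=0$ if it lies in $(u',0)$. The two bins give $y+z=1$ and $y'+(1-z)=1$, so $y+y'=1$.
\end{enumerate}

\paragraph{Numbers} The payload and the label of an item form a vector with $3r+6$ entries. For entry $j$ let $M_j$ be the upper bound given above. We encode vectors as integers in the mixed radix system with radices $DM_j+1$. The code is a linear function of the vector, and adding the codes of at most $D$ items causes no carries. Since $q^{r+5}\leq d^{1+5/r}\leq k^{1-\varepsilon/2}$ and $D=O(\log k)$, the product $Q$ of the radices satisfies
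\[
Q\leq(D+1)^{3r+6}\cdot6^D\cdot2r^2q^{r+5}\leq k^{1-\varepsilon/4}\log^{O(1)}k.
\]
So $W=\lfloor k/(2D+2)\rfloor$ exceeds both $Q$ and $d$.

The \emph{size} of an item is $W$ plus its code. For a bin $\beta$, let $t_\beta$ be $W\deg\beta$ plus the code of $(\pi(\beta),\lambda(\beta))$. All sizes and all $t_\beta$ are at least $W$ and less than $(D+1)W\leq k/2$. A set of items of total size $t_\beta$ therefore has at most $D$ members, and their codes sum to less than $W$. It follows that a distribution is valid iff each bin $\beta$ gets total size $t_\beta$.

Moreover, the sizes add up to $\sum_\beta t_\beta$. For the multiples of $W$ and for the labels, this holds because each edge has two items and two ends. For the payloads, a local equation $E$ contributes $|E|\,6^{\chi(E)}$ to both totals, and a link contributes $4\cdot6^{\chi(E)}$ to both.

Let $S$ consist of
\begin{itemize}
\item the sizes of the items, and the number $k-t_\beta$ for each bin $\beta$,
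\item $d-d'$ copies of $k-d$, and as many copies of $d$,
\item $k-d$ copies of $k$.
\end{itemize}
Then $|S|\leq dD+d+k\leq2k$ and $\sum S=k^2$. All numbers other than the copies of $k$ are at most $k-d$, so the H-index of $S$ is $k-d$.

As $\sum S=k^2$, the target $k$ is achievable iff $S$ splits into $k$ parts of sum exactly $k$. Exactly $k$ numbers in $S$ exceed $k/2$, so each such part contains one of them. A copy of $k$ stands alone. A part with $k-d$ must be completed by a copy of $d$, since all sizes exceed $d$, and this uses up the copies of $d$. The part with $k-t_\beta$ must then be completed by items of total size $t_\beta$. So $k$ is achievable iff there is a valid distribution. By Properties 1 and 3, this is the case iff the formula is satisfiable. All steps of the construction take time polynomial in $k$.
\HB
\III

Let the construction of Lemma~\ref{lem:reduce} take time $O(k^\alpha)$, where $\alpha\geq2$, and let $\gamma$ be the constant provided by ETH. Put $d_0=\max\{d_1,\lceil2\alpha/(c\gamma)\rceil\}$ and $\delta=c\gamma/8$. Suppose that for some function $d(k)$ as in the theorem there is an algorithm with running time $O(k^{\delta d(k)})$. Let $k_2\geq\max\{k_1,2\}$ be such that the conditions on $d(k)$ hold for all $k\geq k_2$.

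Given a formula with $m$ clauses, we search for the least $k\geq k_2$ with $c\,d(k)\log k\geq m$. For large $m$ we have $k>k_2$, so $c\,d(k-1)\log(k-1)<m$. Hence
\[
k\leq1+2^{m/(cd_0)}\qquad\text{and}\qquad d(k)\log k\leq4\,d(k-1)\log(k-1)<4m/c.
\]
By the first inequality, finding $k$ and constructing $S$ for the gain $d(k)$ takes time $O(k^\alpha)=O(2^{\gamma m/2})$. By the second, the supposed algorithm decides whether $k$ is achievable in time $O(2^{4\delta m/c})=O(2^{\gamma m/2})$. This decides satisfiability faster than ETH allows.
\HB

\end{document}
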